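\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\tZ}{\tilde Z}
\newcommand{\cM}{{\mathcal M}}

\title{Sharp Thresholds in the Bootstrap Central Limit Theorem
for Markov Chains of Growing Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Collet, Duarte and Galves bootstrap a Markov chain of order $k$ by
resampling $m_k$ excursions between returns of its initial string. They
state an almost sure Central Limit Theorem for $m_k=[e^{\alpha k}]$,
$\alpha>5\ln(1/\delta)$, when the nonzero transition probabilities are at
least $\delta$ and the excursion variance is bounded below. We show that
under these hypotheses no exponential rate suffices. On $d$ letters and for
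$\delta\le1/2$, the worst case threshold is
$\ln m_k\sim\frac23(d-1)d^{k-1}\ln(1/\delta)$. If all transition
probabilities are at least $\delta$, the theorem holds for every nonconstant
observable, without the variance hypothesis, and with $5/6$ in place of $5$.
No smaller constant works for all alphabets and all $\delta$, even with the
variance hypothesis.

\section{Introduction.}

In this paper we determine how many blocks are needed in the sequential
bootstrap of Collet, Duarte and Galves (2005). In that procedure a Markov
chain of order $k$ is cut at the occurrences of its first $k$ symbols, and the
first $m_k$ pieces are resampled. Their Theorem 2.2 concerns an arbitrary
sequence of such chains, with nonzero transition probabilities at least
$\delta$ and with excursion variance bounded below. It asserts that the
bootstrapped mean is almost surely asymptotically normal if
$m_k=[e^{\alpha k}]$ and $\alpha>5\ln(1/\delta)$.

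How far this can be improved depends on whether transitions may be forbidden.
The hypotheses just quoted allow it, and then the assertion is false. (The
proof of their Lemma 3.4 needs every string to have conditional probability at
least $\delta^k$.) We show that the worst case number of blocks is doubly
exponential in $k$, and we find the exact asymptotics of its logarithm for
every alphabet and every $\delta\le 1/2$. When no transition is forbidden the
assertion is true, and the best universal constant is $5/6$. In both cases we
also give chains for which, just below the threshold, the error of the sample
mean is infinitely larger than its bootstrap standard error. Our examples do
not contradict their Theorem 2.1, which is about a single chain of infinite
order.

The obstruction is a trap which is rarely entered and slowly left. If it is
entered with probability $p$ and left with probability $q$, it can dominate a
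sample of $1/p$ blocks of variance $v$ only when $q^{-2}\gtrsim v/p$. The
hypotheses prevent $p$ and $q$ from both being too small, and this gives the
upper bounds. To match them we build two families of chains. The first follows
a de Bruijn sequence and is thrown back at nearly every opportunity. The
second stores its own partial sum in its last $k$ symbols, which makes $v$
exponentially small.

The extension of the bootstrap of Efron (1979) to the excursions of a fixed
Markov chain goes back to Athreya and Fuh (1992). See Bertail and
Cl\'emen\c con (2006) for second order properties, and Bouzebda and Trevezas
(2026) for sharp conditions on the related bootstrap from a fitted matrix. For
growing order, Majumder, Martin and Lahiri (2026) state a Central Limit
Theorem under conditions on the excursion moments. We know of no earlier
improvement of the constant $5$ and of no lower bound. The closest precedent
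for our question is the theorem of Dobrushin (1956) on triangular arrays of
Markov chains, with the Bernstein--Dobrushin example showing its sharpness;
see Sethuraman and Varadhan (2005). From there we take the use of long
sojourns to destroy normality, and the idea of bounding the variance below by
a contraction coefficient. Our sharp constants need an asymmetric substitute
for that coefficient. Other borrowed tools are credited where they are used.

Section \ref{nota} contains the definitions and the two theorems. Section
\ref{prel} gives general criteria for the success and the failure of the
bootstrap. Section \ref{forb} treats forbidden transitions and section
\ref{posi} treats positive ones.

\section{Notations, definitions and statement of the main results.}
\label{nota}

Let $A$ be an alphabet with $d\ge2$ letters and let $f:A\to\mathbb R$ be
nonconstant. For each $k$ let $(X^{(k)}_n)_{n\in\mathbb Z}$ be a stationary
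Markov chain of order $k$ on $A$. The order need not be minimal. All these
chains live on one probability space, and we usually omit the index $k$. We
write $X_{i,j}=(X_i,\dots,X_j)$, $\mu=\E f(X_1)$, and $\pi(z)$ for the
probability of a string $z$. We always assume that $Y_n=X_{n-k+1,n}$ is
irreducible and aperiodic on $S_k=\{z\in A^k:\pi(z)>0\}$.

Let $1=R_0<R_1<\cdots$ be the successive positions at which the string
$X_{1,k}$ begins. The $i$-th block is $X_{R_{i-1},R_i-1}$, and its length is
$D_i=R_i-R_{i-1}$. Let $\hat\mu$ be the average of $f$ over the first $m=m_k$
blocks, and put
\[
Z_i=\sum_{n=R_{i-1}}^{R_i-1}\big(f(X_n)-\hat\mu\big),\qquad
\tZ_i=\sum_{n=R_{i-1}}^{R_i-1}\big(f(X_n)-\mu\big).
\]
With $I_1,\dots,I_m$ independent and uniform on $\{1,\dots,m\}$, define
\[
T_k^*=\frac{\sum_{l=1}^m Z_{I_l}}{\big(\sum_{i=1}^m Z_i^2\big)^{1/2}},\qquad
T_k=\frac{\sum_{i=1}^m\tZ_i}{\big(\sum_{i=1}^m Z_i^2\big)^{1/2}} .
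\]
We use the conventions $0/0=0$ and $\pm x/0=\pm\infty$ for $x>0$. The variable
$T_k^*$ is the normalized bootstrap mean of Collet, Duarte and Galves (2005,
formula (4.1)). The variable $T_k$ is $\hat\mu-\mu$ divided by its bootstrap
standard error.

We say that the bootstrap is \emph{valid} if the conditional law of $T_k^*$
given the chains converges almost surely to $\mathcal N(0,1)$, and $T_k$
converges in distribution to $\mathcal N(0,1)$. We shall use the following
hypotheses, where $0<\delta\le1/2$.

\medskip\noindent
$\mathbf H_\delta$\quad Every transition probability of every chain is either
$0$ or at least $\delta$.

\smallskip\noindent
$\mathbf H^+_\delta$\quad Every transition probability of every chain is at
least $\delta$.

\smallskip\noindent
$\mathbf H_V$\quad $\liminf_{k\to\infty}\E\,\tZ_1^2>0$.

\medskip
The hypotheses of their Theorem 2.2 are $\mathbf H_\delta$ and $\mathbf H_V$.

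\begin{theorem}\label{thforb}
Let $d\ge2$, $0<\delta\le1/2$ and $J_k=(d-1)d^{k-1}$.
\begin{enumerate}
\item[(a)] Assume $\mathbf H_\delta$ and $\mathbf H_V$. If $\theta>2/3$ and
$m_k\ge\delta^{-\theta J_k}$ for large $k$, the bootstrap is valid.
\item[(b)] Let $A=\{0,\dots,d-1\}$ and $f(a)=\one_{a\ne0}$. Suppose that
$\theta<2/3$ and $d^{9k}\le m_k\le\delta^{-\theta J_k}$ for large $k$. There
are independent chains satisfying $\mathbf H_\delta$ and $\mathbf H_V$, with
$S_k=A^k$, for which almost surely the conditional law of $T_k^*$ does not
converge to $\mathcal N(0,1)$.
\item[(c)] For $f$ and $m_k$ as in (b), there are also chains satisfying
$\mathbf H_\delta$ and $\mathbf H_V$ for which $T_k\to-\infty$ in
probability.
\end{enumerate}
\end{theorem}

Part (b) applies in particular to $m_k=[e^{\alpha k}]$ for every
$\alpha>9\ln d$.

\begin{theorem}\label{thposi}
\begin{enumerate}
\item[(a)] Assume $\mathbf H_\delta^+$. If $\alpha>\frac56\ln(1/\delta)$ and
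$m_k\ge[e^{\alpha k}]$, the bootstrap is valid.
\end{enumerate}
There is an absolute constant $\delta_0>0$ such that, for $d\ge5$ and
$\delta\le\min(\delta_0,d^{-2})$, the following hold for a suitable $f$ and
$m_k=[e^{\alpha k}]$.
\begin{enumerate}
\item[(b)] If $0<\alpha\le\frac56\ln(1/\delta)-5$, there are independent
chains satisfying $\mathbf H^+_\delta$ for which almost surely the conditional
law of $T_k^*$ does not converge to $\mathcal N(0,1)$.
\item[(c)] If $\alpha=\frac56\ln(1/\delta)-5$, there are chains satisfying
$\mathbf H_\delta^+$ for which $T_k\to-\infty$ in probability.
\end{enumerate}
When $\delta=d^{-2}$, the chains in (b) and (c) also satisfy $\mathbf H_V$.
\end{theorem}

Letting $\delta\to0$ shows that $5/6$ cannot be lowered on any alphabet with
at least five letters. If $\mathbf H_V$ is imposed, it cannot be lowered for
all alphabets at once. We do not claim that $\frac56\ln(1/\delta)$ is the
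exact exponent for a given pair $(d,\delta)$.

\section{Preliminary results}\label{prel}

The letters $C$ and $c$ denote positive constants which do not depend on the
order of the chain. If $\zeta_i$ is the sum of $f-\mu_0$ over the $i$-th
block, for any number $\mu_0$, then
\begin{equation}\label{centre}
Z_i=\zeta_i-\frac{D_i}{\sum_jD_j}\sum_j\zeta_j,\qquad
\Big(\sum_iZ_i^2\Big)^{1/2}\le\Big(\sum_i\zeta_i^2\Big)^{1/2}
+\Big|\sum_i\zeta_i\Big|.
\end{equation}
Put $Q_k=\max_iZ_i^2/\sum_iZ_i^2$, with $Q_k=1$ if all $Z_i$ vanish. The next
criterion is classical; compare Hall (1990).

\begin{lemma}\label{crit}
Fix a realization and let $m_k\to\infty$. The conditional law of $T_k^*$
converges to $\mathcal N(0,1)$ if and only if $Q_k\to0$.
\end{lemma}

\begin{proof}
Either condition forces $\sum Z_i^2>0$ for large $k$. Then $T_k^*$ is a sum of
independent centred variables bounded by $\sqrt{Q_k}\le1$, with total variance
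one. Sufficiency is Lindeberg's theorem. The sixth moments of $T_k^*$ are
bounded, so convergence implies that the fourth moments tend to $3$. These
equal $3-3/m+\sum Z_i^4/(\sum Z_i^2)^2\ge3-3/m+Q_k^2$.
\end{proof}

Let $P$ be the transition matrix of $Y$, and let
$\tau_U=\inf\{n\ge0:Y_n\in U\}$. For the chain started at $w$, let $D$ be the
first return time to $w$. Put $g(y)=f(\text{last letter of }y)-\mu$ and
$\tZ=\sum_{n=0}^{D-1}g(Y_n)$. Along a closed path every position of the window
sees the same letters. Hence, given $X_{1,k}=w$, the pairs $(D_i,\tZ_i)$ are
independent copies of $(D,\tZ)$. We often use Kac's formula: the expected sum
of a stationary sequence over the times $0\le n<D$ is its stationary mean
divided by $\pi(w)$.

Let $h$ solve $h-Ph=g$. Then
\[
\cM_n=\sum_{j=0}^{n-1}g(Y_j)+h(Y_n)-h(Y_0)
\]
is a martingale with increments $\xi_n=h(Y_n)-Ph(Y_{n-1})$, and $\tZ=\cM_D$.
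The number $\sigma^2=\E\xi_1^2$ is the asymptotic variance of $\sum f(X_n)$.
Kac's formula gives
\begin{equation}\label{kac}
v_w:=\E_w\tZ^2=\sigma^2/\pi(w),\qquad \E\tZ_1^2=|S_k|\,\sigma^2 .
\end{equation}

Let $\ell\ge1$ be an integer and $0<p\le q\le1$. We call the chain
\emph{$(\ell,p,q)$-accessible} if for every $U\subset S_k$
\[
\min_y\PP_y(\tau_U\le\ell)\ge p\qquad\text{or}\qquad
\min_y\PP_y(\tau_{U^c}\le\ell)\ge q .
\]

\begin{lemma}\label{moments}
If the chain is $(\ell,p,q)$-accessible, then for every $w$
\[
\frac{\E_wD^2}{(\E_wD)^2}\le C\,\frac\ell p,\qquad\text{and, if $\sigma>0$,}
\qquad
\frac{\E_w\tZ^4}{v_w^2}\le C\Big(\frac\ell p+\frac{\ell^2}{q^2\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $|g|\le1$. Consider a function $u\ge0$ such that
\begin{equation}\label{slow}
u(y)\le\ell+\big(\E_yu(Y_\tau)^2\big)^{1/2}
\quad\text{for all $y$ and all stopping times }\tau\le\ell .
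\end{equation}
Put $\Lambda=\max u$ and $U=\{u\ge3\Lambda/4\}$. We claim that
\begin{equation}\label{high}
\Lambda>5\ell/q\quad\Longrightarrow\quad\min_y\PP_y(\tau_U\le\ell)\ge p .
\end{equation}
Indeed, apply (\ref{slow}) at a maximum point $y$ with
$\tau=\tau_{U^c}\wedge\ell$. Writing $r=\PP_y(\tau_{U^c}\le\ell)$, we get
$(\Lambda-\ell)^2\le\Lambda^2(1-7r/16)$. So $r\le32\ell/(7\Lambda)<q$, which
excludes the second alternative of accessibility.

The conclusion of (\ref{high}) implies $\E_w\tau_U\le\ell/p$. If $w\notin U$,
the index of the first excursion which meets $U$ is geometric and at most
$\tau_U$. In that case therefore
\begin{equation}\label{meet}
\PP_w(\tau_U<D)\ge p/\ell .
\end{equation}

We use this for four functions, all of which satisfy (\ref{slow}) by the
strong Markov property. First take $u(y)=\E_y\tau_w$. Either
$\max u\le5\ell/q$, or (\ref{meet}) gives $\E_wD\ge(p/\ell)\frac34\max u$.
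Since $D^2\le2\sum_{n<D}(D-n)$, we have
\begin{equation}\label{second}
\E_wD^2\le2\,\E_wD\,\big(1+\max_y\E_y\tau_w\big),
\end{equation}
and the first bound follows.

Next take $h-\min h$ and $\max h-h$, whose common maximum we call $\omega$.
Suppose $\omega>8\ell/q$. By (\ref{high}), from any $y$ the chain reaches
within $\ell$ steps, with probability at least $p$, a state where
$|h-h(y)|\ge\omega/4$. At that time $|\cM|\ge\omega/4-\ell\ge\omega/8$. Thus
$\ell\sigma^2=\E\cM_\ell^2\ge p\omega^2/64$. In all cases
\[
\omega^2\le64\,(\ell^2/q^2+\ell\sigma^2/p).
\]

Finally let $u(y)$ be the $L^2(\PP_y)$ norm of $\sum_{n<\tau_w}g(Y_n)$, with
maximum $\Lambda$. We have $u^2=V+(h-h(w))^2$, where
$V(y)=\E_y\cM_{\tau_w}^2$. If $\Lambda>\max(2\omega,5\ell/q)$, then
$V\ge\Lambda^2/4$ on $U$, and (\ref{meet}) gives
$v_w\ge(p/\ell)\Lambda^2/4$. As $\sigma^2\le v_w$, in all cases
\[
\omega^2+\Lambda^2\le C\,(\ell^2/q^2+\ell v_w/p).
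\]
Now $|\xi_n|\le\omega$, so Burkholder's inequality yields
\[
\E_w\tZ^4\le C\,\E_w\sum_{n=1}^D\xi_n^2\sum_{j=n}^D\xi_j^2
\le C\,v_w(\omega^2+\Lambda^2).
\]
Dividing by $v_w^2$ gives the second bound.
\end{proof}

Let $\kappa_k$ be the maximum over $w$ of the two ratios in Lemma
\ref{moments}.

\begin{lemma}\label{valid}
If $\kappa_k/m_k$ tends to zero exponentially fast, the bootstrap is valid.
\end{lemma}

\begin{proof}
Put $\epsilon=\kappa_k/m$ and condition on $X_{1,k}=w$. By the inequalities of
Markov and Chebyshev, outside an event of probability $C\epsilon^{1/4}$,
\begin{gather*}
\Big|\sum\tZ_i^2-mv_w\Big|\le\epsilon^{1/4}mv_w,\qquad
\sum\tZ_i^4\le\epsilon^{1/2}(mv_w)^2,\\
\Big(\sum\tZ_i\Big)^2\le\epsilon^{-1/4}mv_w,\qquad
\sum D_i^2\le4\epsilon^{1/2}\Big(\sum D_i\Big)^2 .
\end{gather*}
By (\ref{centre}), the last two inequalities give
$\sum(Z_i-\tZ_i)^2\le4\epsilon^{1/4}mv_w$. The Borel--Cantelli Lemma now shows
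that almost surely $\sum Z_i^2\sim mv_w$ and $Q_k\to0$. Lemma \ref{crit}
settles $T_k^*$. Lyapunov's theorem, which applies uniformly in $w$, settles
$T_k$.
\end{proof}

We turn to criteria for failure. A \emph{splitting at $w$} consists of a
number $\mu_0$ and square integrable variables $M,N$ such that $\E M=0$ and
$M+N$ is the sum of $f-\mu_0$ over an excursion from $w$. These variables may
depend on the excursion and on auxiliary randomness. We write $F=\PP(N\ne0)$
and omit the subscript $w$ from their expectations. Note that
$\mu-\mu_0=\E N/\E D$.

\begin{lemma}\label{split}
Suppose a splitting is given at each $w\in G_k\subset S_k$. Limits are taken
as $k\to\infty$, uniformly on $G_k$.
\begin{enumerate}
\item[(i)] If $\E M^2=o(\E N^2)$ and $F\,\E D^2=o((\E D)^2)$, then
$v_w\sim\E N^2$.
\item[(ii)] If $\pi(G_k)\to1$, $mF\to0$, $\mu>\mu_0$ and
$\E M^2=o(m(\mu-\mu_0)^2)$, then $T_k\to-\infty$ in probability.
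\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $\tZ=N+M-(\E N/\E D)D$ and $(\E N)^2\le F\,\E N^2$. For (ii),
with probability tending to one all $m$ blocks have $N_i=0$. The numerator of
$T_k$ is then at most $\sum M_i-m(\mu-\mu_0)$. By (\ref{centre}), both
$\sum M_i$ and the denominator are $O((m\E M^2)^{1/2})$ in probability.
\end{proof}

The next lemma produces one dominant block. It allows the reference string to
be longer than the order of the chain. We fix $\eta=10^{-4}$.

\begin{lemma}\label{onebig}
For each $B\ge1$ there is $c_B>0$ with the following property. Consider a
chain of order $K$, a splitting at $w\in S_K$ and a number $x>0$ such that
\begin{equation}\label{heavy}
\E M^2\le5x^2F,\quad \PP(N\ne0,\ M+N\ge x/2)\ge F/10,\quad
F\,\E D^2\le c_B(\E D)^2 .
\end{equation}
Let $z$ be a string of length $k\ge K$ which begins with $w$ and has
$\pi(z)>0$. If $m\ge k/c_B$ and
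\[
\eta/B\le F\,m\,\pi(w)/\pi(z)\le\eta,
\]
then $\PP(Q_k\ge c_B\mid X_{1,k}=z)\ge c_B$.
\end{lemma}

\begin{proof}
Condition on $X_{1,k}=z$. By stationarity, the $m$ blocks which precede
position $1$ have the same law as the $m$ blocks which follow it. We work with
the former. Cut the past at the positions where $w$ begins, call the pieces
\emph{cycles}, and number them backwards. They are independent copies of an
excursion from $w$, and we attach to them independent copies $(M_j,N_j)$ of
the splitting.

The $i$-th block is a union of $n_i$ consecutive cycles. The $n_i$ are i.i.d.,
their partial sums are stopping times for the sequence of cycles, and
$\E n_1=\pi(w)/\pi(z)$ by Kac's formula. For $j\ge k$, the event that $z$
begins where the $j$-th cycle begins depends only on the cycles
$j-k+1,\dots,j$, and has probability $1/\E n_1$. So from any moment the
expected wait for the next such event is at most $k\,\E n_1$. As in
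(\ref{second}), $\E n_1^2\le2k(\E n_1)^2$.

Put $\bar n=m\,\E n_1$, so that $\eta/B\le F\bar n\le\eta$. The inequalities
of Chebyshev and Kolmogorov show that the following hold outside an event of
probability $C(c_B+c_BB/\eta)$:
\begin{itemize}
\item $\bar n/2\le\sum_{i\le m}n_i\le2\bar n$ and $\max_{i\le m}n_i\le\bar n/100$;
\item for all $j\le2\bar n$, the total length of the first $j$ cycles is
within $\bar n\,\E D/100$ of $j\,\E D$.
\end{itemize}
They imply that no block has more than a tenth of the total length. We take
$c_B$ so small that the exceptional probability is at most $\eta/(200B)$.

Sum the $M_j$, $j\le2\bar n$, over each block. By optional stopping, the sum
of the squares of these block sums has mean at most
$2\bar n\,\E M^2\le10\eta x^2$. It is thus at most $2000Bx^2$ outside an event
of probability $\eta/(200B)$.

For $j\le\bar n/2$ let $\mathcal E_j$ be the event that $N_j\ne0$ and
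$y:=M_j+N_j\ge x/2$, that $N_i=0$ for all other $i\le2\bar n$, and that all
partial sums of $(M_i)_{i\le2\bar n,\,i\ne j}$ have modulus at most $x/16$. By
independence and Kolmogorov's inequality,
\[
\PP(\mathcal E_j)\ge\frac F{10}\,(1-2\eta-2560\eta)\ge\frac F{20}.
\]
These events are disjoint, so their union has probability at least
$\eta/(50B)$.

Hence, with probability at least $\eta/(100B)$, some $\mathcal E_j$ occurs and
neither exceptional event does. The sum of $f-\mu_0$ is then within $y/4$ of
$y$ on the block containing cycle $j$, and within $y/8$ of $y$ on the whole
sample. By (\ref{centre}), that block has $Z_i\ge3y/4-9y/80\ge y/2$, while
$(\sum Z_i^2)^{1/2}\le\sqrt{2000B}\,x+3y\le100\sqrt B\,y$. Therefore
$Q_k\ge1/(40000B)$.
\end{proof}

\section{Proof of Theorem \ref{thforb}}\label{forb}

We begin with the upper bound.

\begin{lemma}\label{levels}
Under $\mathbf H_\delta$ the chain is
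$(d^k,\delta^{2J_k/3+2},\delta^{J_k/3})$-accessible.
\end{lemma}

\begin{proof}
We may assume that $U$ and $U^c$ are nonempty. To \emph{close} a set, add to
it, one at a time and as long as possible, states which move into it with
probability one. Let $B_0$ be the closure of $U$, and let $B_{j+1}$ be the
closure of $B_j\cup\{y:P(y,B_j)>0\}$. Let $n(U)$ be the first index with
$B_j=S_k$. Induction along the order in which the states were added shows
that, from $B_j$, the set $U$ is reached within $d^k$ steps with probability
at least $\delta^j$.

Let $1\le j<n(U)$. By irreducibility some $y\notin B_j$ has $P(y,B_j)>0$.
Since $y\notin B_j$, we have $P(y,B_{j-1})=0$ and $P(y,B_j)<1$. So $y$ has a
successor $z_j\in B_j\setminus B_{j-1}$ and another successor outside $B_j$.
Both lie in $U^c$ and have the same first $k-1$ letters.

Partition $S_k$ into classes $O$ according to the first $k-1$ letters. The
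$z_j$ are distinct, and none of them is the last element of its class to be
added. Hence $n(U)-1\le\sum_O(|O\setminus U|-1)_+$. Adding the same bound for
$U^c$ gives $n(U)+n(U^c)\le J_k+2$. So either $n(U)\le2J_k/3+2$ or
$n(U^c)\le J_k/3$.
\end{proof}

By (\ref{kac}), $\mathbf H_V$ gives $\sigma^2\ge c\,d^{-k}$ for large $k$.
Lemmas \ref{moments} and \ref{levels} then give
$\kappa_k\le Cd^{3k}\delta^{-2J_k/3}$, and Lemma \ref{valid} proves part (a).

\medskip
We now construct the examples. Only large $k$ matter. Regard $A^k$ as the edge
set of the de Bruijn graph on $A^{k-1}$, in which a string leads from its
prefix to its suffix. The \emph{weight} $|z|$ of a string is its number of
nonzero letters. Each weight is carried by a fraction $O(k^{-1/2})$ of the
vertices. So we can choose $t=t_k$ such that the fraction of vertices of
weight at most $t$ tends to $2/3$. Define
\begin{align*}
E_0&=\{z\in A^k:|z|\le t\}, & V_0&=\{u\in A^{k-1}:|u|\le t-2\},\\
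E_1&=\{z\in A^k:|z|>t\}, & V_1&=\{u\in A^{k-1}:|u|\ge t+2\}.
\end{align*}
For $b\in\{0,1\}$, all edges leaving $V_b$ lie in $E_b$, and for $u\in V_b$
the edge $ub$ ends in $V_b$. Fix a vertex $u_*$ of weight $t$.

The next lemma combines the preference rule of Martin (1934) with the
connectedness of two consecutive weights, used by Ruskey, Sawada and Williams
(2012).

\begin{lemma}\label{euler}
Each $E_b$ has an Eulerian circuit from $u_*$ which leaves every $u\in V_b$
for the first time along the edge $ub$.
\end{lemma}

\begin{proof}
We use the following result of van Aardenne-Ehrenfest and de Bruijn (1951).
Consider a directed graph in which every vertex has equal in- and out-degree,
with a spanning tree directed towards $u_*$. Order the edges leaving each
vertex so that the tree edge comes last. Then the walk from $u_*$ which always
takes the first unused edge is an Eulerian circuit.

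The degree condition holds because $E_b$ is invariant under rotation of
strings. So it suffices to join every vertex of $E_b$ to $u_*$, within $E_b$,
without using an edge $ub$ with $u\in V_b$.

For $b=0$ consider the edges of weight $t-1$ or $t$. None of them is excluded.
They form a union of rotation cycles. Any two of them are linked by changes of
a single letter within this set, and two strings differing in one letter have
rotations which leave the same vertex. So these edges form a strongly
connected graph. Its vertices are those of weight $t-2$, $t-1$ or $t$, and it
is reached from any lighter vertex by appending ones. For $b=1$ use the edges
of weight $t+1$ or $t+2$, and append zeros to heavier vertices.
\end{proof}

Write the circuit of $E_0$ followed by that of $E_1$ as a cyclic list
$e_1,\dots,e_{d^k}$. Call $e_i\in E_b$ a \emph{gate} if it ends at some
$u\in V_b$ and $e_{i+1}\ne ub$. In that case $ub=e_{i'}$ for some $i'\le i$.
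There are $(d-1)|V_b|$ gates in $E_b$, that is, $(2/3+o(1))J_k$ in $E_0$ and
$(1/3+o(1))J_k$ in $E_1$.

Given $j_0$ and $j_1$, declare the first $j_b$ gates of $E_b$ \emph{active}.
From an active gate $e_i$ the chain moves to $e_{i+1}$ with probability
$\delta$, and falls back to $e_{i'}$ otherwise. From any other $e_i$ it moves
to $e_{i+1}$. This is a chain of order $k$ which is irreducible on $A^k$ and
satisfies $\mathbf H_\delta$. Let $L_b=L_b(j_b)$ be the mean time it takes to
cross $E_b$.

\begin{lemma}\label{growth}
The first gate of $E_b$ is $b^k$. We have $L_b(0)\le d^k$ and
$L_b(j)\le L_b(j+1)\le L_b(j)/\delta$. When all gates are active,
\[
\ln L_b\ge\big((d-1)|V_b|-o(d^k)\big)\ln(1/\delta).
\]
\end{lemma}

\begin{proof}
Suppose that the $j$-th gate $e_i$ is active, and let $t_j$ be the mean time
from $e_i$ to $e_{i+1}$. It does not depend on later gates, and
\begin{equation}\label{rec}
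\delta t_j=1+(1-\delta)\,\E_{e_{i'}}\tau_{e_i}.
\end{equation}
Since $L_b(j)=L_b(j-1)-1+t_j$ and $\E_{e_{i'}}\tau_{e_i}\le L_b(j-1)-1$, the
inequalities between consecutive values follow.

Let $n_j$ be the number of gates among $e_{i'},\dots,e_{i-1}$. The chain
cannot skip a state when moving forward, so (\ref{rec}) gives
\begin{equation}\label{fib}
t_j\ge\frac{1-\delta}\delta\,(t_{j-1}+\dots+t_{j-n_j}).
\end{equation}
If $n_j=0$, every edge of the closed walk $e_{i'},\dots,e_i$ appends the
letter $b$, and hence $e_i=b^k$. So the first gate is $b^k$, and $n_j\ge1$ for
$j\ge2$. As $\delta\le1/2$, the sequence $t_j$ is nondecreasing.

Fix $r$. We claim that $n_j\ge r$ for all but $o(d^k)$ gates. Put
$s=[k^{1/4}]$. All but $o(d^k)$ vertices $u\in V_b$ have the following three
properties: $||u|-t|\ge s+2$; $u$ has no period at most $s$; and at least $r$
of the last $s$ letters of $u$ differ from $b$. Suppose that the gate $e_i$
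ends at such a vertex. The closed walk $e_{i'},\dots,e_i$ then has more than
$s$ edges. Its last $s$ edges start in $V_b$ and append the last $s$ letters
of $u$. Each such letter different from $b$ reveals a gate among
$e_{i-s},\dots,e_{i-1}$. This proves the claim.

Given $1<\lambda<1/\delta$, choose $r$ with
$\frac{1-\delta}{\delta}\sum_{l=1}^r\lambda^{-l}\ge1$. For $j\ge r$ put
$\Psi_j=\min_{0\le l<r}\lambda^lt_{j-l}$. This sequence is nondecreasing and
at least $1$. By (\ref{fib}), $\Psi_{j+1}\ge\lambda\Psi_j$ whenever
$n_{j+1}\ge r$. Thus $L_b\ge\lambda^{(d-1)|V_b|-o(d^k)}$, and we let
$\lambda\uparrow1/\delta$.
\end{proof}

From now on $j_0\ge1$, so the loop at $0^k$ makes the chain aperiodic. If we
watch the chain only while it is in $E_0$, we get a Markov chain in which the
last state of $E_0$ leads to $e_1$. Let $P_j$ and $\pi_j$ be its transition
matrix and stationary law when $j$ gates are active.

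\begin{lemma}\label{watched}
Let $1\le j\le j'$ and $w\in E_0$. Then
$|\pi_{j'}(w)-\pi_j(w)|\le Cd^{3k}/L_0(j)$. If $\pi_j(w)\ge d^{-2k}/2$, the
return time to $w$ under $P_j$ has second moment at most $Cd^{6k}$.
\end{lemma}

\begin{proof}
From any state the watched chain reaches an active gate within $d^k$
deterministic steps. It can then append $k$ zeros, each with probability at
least $1/2$. Hence $\max_y\E_y\tau_{0^k}\le2d^k2^k\le2d^{2k}$. Erasing loops
from this path shows that an excursion from $w\ne0^k$ visits $0^k$ with
probability at least $2^{-k}$. So $\E_{0^k}\tau_w\le2^k/\pi_j(w)$, and
(\ref{second}) gives the moment bound.

The function
$\psi(y)=\E_y\sum_{n<\tau_{0^k}}(\one_{Y_n=w}-\pi_{j'}(w))$, computed under
$P_{j'}$, satisfies $\psi-P_{j'}\psi=\one_w-\pi_{j'}(w)$ and
$|\psi|\le2d^{2k}$. Thus $\pi_j(w)-\pi_{j'}(w)=\pi_j\big((P_j-P_{j'})\psi\big)$.
The two matrices differ only at states beyond the $j$-th gate. Under $P_j$
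each of these is visited once per lap, so it has mass $1/L_0(j)$.
\end{proof}

We define a splitting at $w\in E_0$. The sum of $f$ over an excursion equals
$\sum_{n<D}|Y_n|/k$. Let $\mu_0\le t/k$ be the mean of $|\cdot|/k$ under
$\pi_{j_0}$. Let $M$ and $N$ be the sums of $|Y_n|/k-\mu_0$ over the times
spent in $E_0$ and in $E_1$, and let $D^0$ and $D^1$ be the numbers of these
times. Then $\E M=0$, $|M|\le D^0$ and $D^1/k\le N\le D^1$.

An excursion crosses $E_1$ at most once. Kac's formula for the watched chain
therefore gives
\[
F=\frac1{\pi_{j_0}(w)L_0},\qquad \E D=F\,(L_0+L_1).
\]
Given $N\ne0$, the variable $D^1$ has mean $L_1$. Its second moment is at most
$2L_1^2$, because the mean exit time from any state of $E_1$ is at most $L_1$.
The Paley--Zygmund inequality and Lemma \ref{watched} now show that, if
$\pi_{j_0}(w)\ge d^{-2k}/2$,
\begin{equation}\label{est}
\PP\Big(N\ge\frac{L_1}{2k}\Big)\ge\frac F8,\qquad \E M^2\le Cd^{6k},\qquad
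\frac{F\,\E D^2}{(\E D)^2}\le CFd^{6k}+4\frac{L_1^2}{L_0^2}.
\end{equation}

We can now prove part (b). All the indices chosen below exist by Lemma
\ref{growth}, since $\theta<2/3$. Let $j$ be the least index with
$L_0(j)\ge m$. The strings with $\pi_j(w)\le d^{-2k}$ have total mass at most
$d^{-k}$. So for some $y\in[d^{-2k},1]$ the set
$G_k=\{w:y<\pi_j(w)\le2y\}$ has $\pi_j(G_k)\ge c/k$. Let $j_0$ and $j_1$ be
the least indices with
\[
L_0(j_0)\ge2m/(\eta y),\qquad L_1(j_1)\ge d^{4k}\sqrt m .
\]
Each bound is exceeded by a factor at most $1/\delta$.

Since $m\ge d^{9k}$, we have $L_1/L_0\to0$, and Lemma \ref{watched} gives
$y/2\le\pi_{j_0}(w)\le3y$ on $G_k$. Hence $\pi(G_k)\ge c/k$, and
$\eta\delta/6\le mF\le\eta$ on $G_k$. With $x=L_1/(2k)$ we get
$x^2F\ge c\,d^{8k}/k^2$. By (\ref{est}), $\E M^2=o(x^2F)$, so
$\PP(|M|>x/2)=o(F)$, and (\ref{heavy}) holds for large $k$.

Lemma \ref{onebig}, with $K=k$ and $B=6/\delta$, gives
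$\PP(Q_k\ge c_B)\ge c/k$. Take the chains independent. By the second
Borel--Cantelli Lemma, almost surely $Q_k\ge c_B$ infinitely often, and Lemma
\ref{crit} applies. Finally, Lemma \ref{split}(i) gives
$\E\tZ_1^2\ge c\,d^{8k}/k^3$, so $\mathbf H_V$ holds. This proves (b).

For part (c), take instead the least indices with $L_0\ge d^{3k}m$ and
$L_1\ge d^{7k}\sqrt m$, and let $G_k=\{w\in E_0:\pi_{j_0}(w)\ge d^{-2k}\}$.
Again $L_1/L_0\to0$, so $\pi(G_k)\to1$. On $G_k$ we have
\[
c\,d^{-3k}\le mF\le d^{-k},\qquad
\mu-\mu_0\ge\frac{L_1}{k(L_0+L_1)}\ge\frac{c\,d^{4k}}{k\sqrt m},\qquad
\E N^2\ge\frac{c\,d^{11k}}{k^2}.
\]
By (\ref{est}) both parts of Lemma \ref{split} apply. They give $\mathbf H_V$
and $T_k\to-\infty$, which finishes the proof of Theorem \ref{thforb}.

\section{Proof of Theorem \ref{thposi}.}\label{posi}

Once more we start with the upper bound.

\begin{lemma}\label{hybrid}
Under $\mathbf H_\delta^+$ the chain is
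$(k,\delta^{k-j}/2,\delta^j/2)$-accessible for each integer $0\le j\le k/2$.
Moreover $\sigma^2\ge c\,\delta^{k/2}/k$.
\end{lemma}

\begin{proof}
Given $y,y'\in A^k$, define a law $R$ on $A^k$ as follows. Draw the first $j$
letters using the transition probabilities with past $y$. Draw the other $k-j$
using those with past $y'$ followed by the letters already drawn. Then
\begin{equation}\label{minor}
P^k(y,\cdot)\ge\delta^{k-j}R,\qquad P^k(y',\cdot)\ge\delta^jR .
\end{equation}
If $P^k(y,U)<\delta^{k-j}/2$ for some $y$, then for every $y'$ we have
$R(U^c)>1/2$ and so $P^k(y',U^c)\ge\delta^j/2$. This is accessibility.

Since $\xi_n=g(Y_n)+Ph(Y_n)-Ph(Y_{n-1})$, the variable $\cM_k+Ph(Y_0)$ is a
function of $Y_k$ alone. Using (\ref{minor}) with $j=[k/2]$ we get
\[
\E_y\cM_k^2+\E_{y'}\cM_k^2\ge\tfrac12\,\delta^{(k+1)/2}\big(Ph(y)-Ph(y')\big)^2 .
\]
Averaging over $y$ and $y'$ gives
$2k\sigma^2\ge\delta^{(k+1)/2}\operatorname{Var}_\pi(Ph)$. The formula for
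$\xi_1$ also gives
$\|g\|_{L^2(\pi)}\le\sigma+2\operatorname{Var}_\pi(Ph)^{1/2}$. The left side
is bounded below, because $f$ is nonconstant and each letter has probability
at least $\delta$. The bound on $\sigma^2$ follows.
\end{proof}

With $j=[k/6]$, Lemma \ref{moments} gives
\[
\kappa_k\le C\big(k\,\delta^{-5k/6}+k^3\delta^{-k/3}\delta^{-k/2}\big)
\le Ck^3\delta^{-5k/6}.
\]
Lemma \ref{valid} proves part (a).

\medskip
For the examples let $A=\{1,\dots,d\}$, with $d\ge5$ and
$\delta\le\min(\delta_0,d^{-2})$. Each use of the smallness of $\delta$ below
is an absolute restriction on $\delta_0$. Put $f=1$ on $\{1,2,5\}$, $f=-1$ on
$\{3,4\}$, and $f=0$ elsewhere. Let $\varphi_b$ be the law on $A$ with mass
$\rho=1-(d-1)\delta\ge1-\sqrt\delta$ at $b$ and mass $\delta$ at each other
letter.

Consider a source with a hidden state $s\in\mathbb Z\cup\{\dagger\}$. In state
$s$ it emits a letter $a$ with law $\varphi_{b(s)}$, where
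\[
b(s)=1\ \ (s<0),\quad b(0)=2,\quad b(1)=3,\quad b(s)=4\ \ (s>1),\quad
b(\dagger)=5 .
\]
An integer state then becomes $s+f(a)$, while $\dagger$ stays fixed. So the
integer state is a counter, which records the partial sum of $f$ and steers it
back towards $\{0,1\}$. The state $\dagger$ is the trap, where $f$ has mean
$\rho$. The counter is a birth and death chain, and its stationary law
satisfies $\nu(s)\le(4\delta)^{|s|-1}$.

Let $\Phi_s$ be the law of the first $K$ letters emitted from $s$, and put
$\beta=6\sqrt\delta$. These letters nearly determine the hidden state.

\begin{lemma}\label{decode}
For distinct integers $s$ and $s'$,
\[
\sum_z\sqrt{\Phi_s(z)\Phi_\dagger(z)}\le\beta^K,\qquad
\sum_z\sqrt{\Phi_s(z)\Phi_{s'}(z)}\le\beta^K\delta^{-(|s|+|s'|)/4}.
\]
\end{lemma}

\begin{proof}
For $b\ne5$ we have
$\sum_a\sqrt{\varphi_b(a)\varphi_5(a)}\le2\sqrt\delta+d\delta\le\beta$, and
the first bound follows by iteration.

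Let $s<s'$ and $r(s,s')=\max(0,s-1,-s')\le\min(|s|,|s'|)$. Let
$\Delta(a)\in\{-1,0,1\}$ be the change in $r$ when $f(a)$ is added to both
states. The second bound follows by iteration from
\[
\sum_a\sqrt{\varphi_{b(s)}(a)\,\varphi_{b(s')}(a)}\;\delta^{-\Delta(a)/2}
\le\beta .
\]
The letters $a>5$ contribute at most $d\delta\le\sqrt\delta$ in total. We
check that each $a\le5$ contributes at most $\sqrt\delta$. This is clear if
$a\notin\{b(s),b(s')\}$. If $a=b(s)=b(s')$, then $s\ge2$ or $s'\le-1$, and
$\Delta(a)=-1$. If $b(s)\ne b(s')$, then $r=0$. An increase of $r$ then
requires either $s=1$ and $f(a)=1$, or $s'=0$ and $f(a)=-1$. In neither case
is $a$ one of $b(s),b(s')$, so these two letters have $\Delta(a)=0$.
\end{proof}

Start the source from the stationary law which equals $\dagger$ with
probability
\[
\varepsilon=(64\,\delta^{2/3})^K
\]
and has law $\nu$ otherwise. Note that $\varepsilon\le\beta^K$. Let $\Pi(z,s)$
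be the joint law of the last $K$ letters and the current state, and let $\pi$
be its first marginal. Writing $f(z)$ for the sum of $f$ over $z$,
\[
\Pi(z,s+f(z))=(1-\varepsilon)\nu(s)\Phi_s(z),\qquad
\Pi(z,\dagger)=\varepsilon\,\Phi_\dagger(z).
\]

Our chain $X^{[K]}$ is the canonical Markov approximation of order $K$ of this
nonergodic source, in the sense of Fern\'andez and Galves (2002). It can be
generated as follows. Given $Y_n$, draw a fresh state $\Gamma_n$ with law
$\Pi(\cdot\mid Y_n)$, emit $X_{n+1}$ from it, and call the updated state
$\Gamma'_{n+1}$. If $Y_n$ has law $\pi$, then $(Y_{n+1},\Gamma'_{n+1})$ has
law $\Pi$. So $\pi$ is stationary, and in the stationary chain $\Gamma_n$ and
$\Gamma_n'$ are conditionally i.i.d.\ given $Y_n$. All transition
probabilities are at least $\delta$.

Put $\gamma(s)=s$ on $\mathbb Z$, $\gamma(\dagger)=0$ and
$\hat\gamma(z)=\sum_s\gamma(s)\Pi(s\mid z)$. Define
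\[
\lambda=\PP(\Gamma'_n\ne\dagger,\ \Gamma_n=\dagger),\qquad
W=\E\big(\gamma(\Gamma_n)-\hat\gamma(Y_n)\big)^2
=\tfrac12\,\E\big(\gamma(\Gamma_n)-\gamma(\Gamma'_n)\big)^2 .
\]
The probability that $(Y_n,\Gamma_n,\Gamma_n')=(z,s,s')$ is
$\Pi(z,s)\Pi(z,s')/\pi(z)$, which is at most $\sqrt{\Pi(z,s)\Pi(z,s')}$.
Reading $z$ does not change the difference between two counters, and
$\sum_s(1+s^2)\sqrt{\nu(s)}\,\delta^{-|s|/4}$ is finite. So Lemma
\ref{decode} gives
\begin{equation}\label{rates}
\lambda\le C\sqrt\varepsilon\,\beta^K=C(48\,\delta^{5/6})^K,\qquad
W\le C\beta^K(1+K^2\sqrt\varepsilon)\le C\beta^K .
\end{equation}

Let $G_K=\{w:\Pi(\dagger\mid w)\le1/2,\ \pi(w)\ge e^{-K}\}$. The first
condition fails with probability at most $2\varepsilon$. Under $\Phi_s$, the
variable $-\ln\Phi_s(z)$ is a sum of $K$ i.i.d.\ terms whose mean, the entropy
of $\varphi_1$, is less than $1$. As
$\pi(z)\ge(1-\varepsilon)\nu(s)\Phi_s(z)$, it follows that $\pi(G_K)\to1$.

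\begin{lemma}\label{counter}
At each $w\in G_K$ there is a splitting with $\mu_0=0$, $N\ge0$ and
\[
\E N=\frac{\rho\,\varepsilon}{\pi(w)},\qquad F\le\frac{3\lambda}{\pi(w)},
\qquad\E M^2\le\frac{C\beta^K}{\pi(w)} .
\]
\end{lemma}

\begin{proof}
Let $N=\rho\,\#\{0\le n<D:\Gamma_n=\dagger\}$. Kac's formula gives its mean.
If $N\ne0$, then either $\Gamma_0=\dagger$, or $\Gamma'_n\ne\dagger$ and
$\Gamma_n=\dagger$ for some $1\le n\le D$. The second event has probability at
most $\lambda/\pi(w)$, again by Kac's formula. The first has probability
$\Pi(\dagger\mid w)$, and $\lambda\ge\pi(w)\Pi(\dagger\mid w)/2$ on $G_K$.
This bounds $F$.

We have
$f(X_{n+1})=\gamma(\Gamma'_{n+1})-\gamma(\Gamma_n)
+f(X_{n+1})\one_{\Gamma_n=\dagger}$. Since $Y_0=Y_D$, the remainder
$M=\sum_{n=1}^Df(X_n)-N$ equals
\[
\sum_{n=1}^{D}\big(\gamma(\Gamma'_n)-\hat\gamma(Y_n)\big)
-\sum_{n=0}^{D-1}\big(\gamma(\Gamma_n)-\hat\gamma(Y_n)\big)
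+\sum_{n=0}^{D-1}\big(f(X_{n+1})-\rho\big)\one_{\Gamma_n=\dagger}.
\]
This is a backward and forward martingale decomposition, in the manner of
Lyons and Zheng (1988). The last two sums are stopped martingales, with second
moments $W/\pi(w)$ and at most $\varepsilon/\pi(w)$.

For the first sum, read the excursion backwards. It becomes an excursion from
$w$ of the time reversed chain, in which the mark $\Gamma'_n$ on the step from
$Y_n$ to $Y_{n-1}$ has law $\Pi(\cdot\mid Y_n)$. So the first sum is also a
stopped martingale, with second moment $W/\pi(w)$. Hence $\E M=0$, and
(\ref{rates}) gives the last bound.
\end{proof}

Lemmas \ref{moments} and \ref{hybrid}, with $j=[K/2]$, give
$\E D^2\le CK\delta^{-K/2}(\E D)^2$. Combining this with (\ref{rates}) and
Lemma \ref{counter}, we have uniformly on $G_K$
\begin{gather}
F\le C(48e\,\delta^{5/6})^K,\qquad F\,\E D^2=o\big((\E D)^2\big),
\label{small}\\
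\frac{(\E N)^2}F\ge\frac{c\,(85\sqrt\delta)^K}{\pi(w)},\qquad
\E M^2=o\Big(\frac{(\E N)^2}F\Big).\label{large}
\end{gather}
As $\E N^2\ge(\E N)^2/F$, Lemma \ref{split}(i) gives
$\sigma^2\ge c\,(85\sqrt\delta)^K$. Suppose that $\delta=d^{-2}$, and regard
$X^{[K]}$ as a chain of any order $k\ge K$. Then (\ref{kac}) gives
$\E\tZ_1^2=d^k\sigma^2\ge c\,85^K$. This establishes the assertion about
$\mathbf H_V$ for both sequences below.

If $\alpha\le\frac56\ln(1/\delta)-5$, then (\ref{small}) gives
\begin{equation}\label{rare}
m_KF\le C(48e^{-4})^K\longrightarrow0 .
\end{equation}

For part (c) take $X^{(k)}=X^{[k]}$. Here $\mu-\mu_0=\rho\varepsilon$, and
\[
\frac{m_k(\mu-\mu_0)^2}{\E M^2}\ge c\,\Big(\frac{64^2}{6e^6}\Big)^k
\longrightarrow\infty .
\]
So Lemma \ref{split}(ii) proves (c).

For part (b) we must first find the scale at which $N$ is heavy.

\begin{lemma}\label{scale}
Let $B\ge1$. For large $K$, at each $w\in G_K$ there is a splitting $(M',N')$
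which satisfies (\ref{heavy}) for some $x>0$, and for which
$F'=\PP(N'\ne0)$ lies in $(0,F]$.
\end{lemma}

\begin{proof}
Let $x>0$ maximize $y^{3/2}\PP(N\ge y)$, and put $F'=\PP(N\ge x)$. Then
$\PP(N\ge y)\le\min\{F,\,F'(x/y)^{3/2}\}$ for all $y>0$. Integrating,
\[
\E\big(N^2\one_{N<x}\big)\le4x^2F',\qquad
\E N\le3xF^{1/3}F'^{\,2/3}\le3x\sqrt{FF'} .
\]
By (\ref{large}), the second inequality gives $\E M^2=o(x^2F')$.

Put $\mu_0'=\E(N\one_{N<x})/\E D$. The Schwarz inequality and (\ref{small})
give $\E(\mu_0'D)^2\le4x^2F'F\,\E D^2/(\E D)^2=o(x^2F')$. Define
\[
N'=N\one_{N\ge x},\qquad M'=M-\mu_0'D+N\one_{N<x}.
\]
This is a splitting with constant $\mu_0'$, and
$\E M'^2\le(4+o(1))x^2F'$. On $\{N'\ne0\}$ we have $M'+N'\ge x/2$ unless
$M-\mu_0'D<-x/2$, and the latter event has probability $o(F')$.
\end{proof}

We can now prove part (b). Put $B=2e^\alpha/\delta$ and take $K$ large. For a
realization of $X^{[K]}$ with $w=X_{1,K}\in G_K$, consider the numbers
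\[
F'\,m_k\,\pi(w)/\pi(X_{1,k}),\qquad k\ge K .
\]
The first is at most $\eta$, by (\ref{rare}). They tend to infinity, and each
is at most $B$ times the previous one. So one of them lies in
$[\eta/B,\eta]$. Let $Q_k$ be computed from $X^{[K]}$ with a reference string
of length $k$. Lemmas \ref{onebig} and \ref{scale} give
\[
\sum_{k\ge K}\PP(Q_k\ge c_B)\ge c_B\,\pi(G_K)\ge c_B/2 .
\]

We can therefore choose $K_1<K_2<\cdots$ so that, for the chain $X^{[K_i]}$,
the terms with $K_i\le k<K_{i+1}$ add up to at least $c_B/4$. For these $k$
let $X^{(k)}$ be a copy of $X^{[K_i]}$, all copies being independent. Then
$\sum_k\PP(Q_k\ge c_B)=\infty$. By the second Borel--Cantelli Lemma, almost
surely $Q_k\ge c_B$ infinitely often. Lemma \ref{crit} finishes the proof of
Theorem \ref{thposi}.

\end{document}
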